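# ReuseFit: Optimal Private Regression in Multiple Outcomes at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neel's PRIMO problem, an analyst privately fits $l$ linear regressions that share their features. We determine its minimax excess risk in high dimension under full differential privacy, for every $l$ and every residual variance $\sigma^2$. The bounds match up to logarithms and a factor $(\varepsilon n)^{o(1)}$. For fixed accuracy, about $(l^{1/3}+\sigma\sqrt l)/\varepsilon$ individuals are necessary and sufficient, so the $\sqrt l$ of composition is a price paid for noise in the outcomes. Without noise the risk is $(\varepsilon n)^{-2/3}+l^{2/7}(\varepsilon n)^{-6/7}$, and the first $(\varepsilon n)^{2/3}$ regressions cost no more than one. Our algorithm shapes its noise with a fit that it never publishes, and runs in time linear in the dimension. The matching exponent $2/7$ comes from a second-order tracing argument, which attacks the privacy noise itself.

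## 1 Introduction

A genomic study may regress thousands of measurements on the same genotypes. Neel (2025) formalized the private version of this task as Private Regression in Multiple Outcomes (PRIMO), and left two obstacles open.

**Obstacle 1.** When both features and outcomes are private, the error eventually grows like $\sqrt l$, as if the $l$ regressions were run separately. The improvements for large $l$ require the features or the outcomes to be public.

**Obstacle 2.** The error grows with the dimension $d$, and the running time is superlinear in $d$. In genomics, $d$ is often much larger than the number of individuals $n$.

The first obstacle cannot be removed for all data, because PRIMO contains the problem of releasing $l$ means. In that hard case, however, the features explain none of the variation between individuals. When a regression fits well, a person's outcomes mostly repeat what the features already say about them. This suggests the question we answer:

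> **If a linear model explains the outcomes up to residual variance $\sigma^2$, what do $l$ regressions cost under full differential privacy?**

## 2 Preliminaries

A dataset consists of $n$ records $(x_i,y_i)\in\mathbb R^d\times\mathbb R^l$ with $\|x_i\|,\|y_i\|\le1$. For $W\in\mathbb R^{l\times d}$, let
$$L(W)=\frac1n\sum_{i=1}^n\|Wx_i-y_i\|^2 .$$
This is the mean squared error per outcome, after labels of unit scale have been divided by $\sqrt l$. One could instead bound every label and every regression vector separately. A public random rotation of $\mathbb R^l$ shows that this changes only logarithmic factors.

**Definition 1 (Full DP).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one record.

**Definition 2 (PRIMO at noise level $\sigma$).** An $(\alpha,\beta,\varepsilon,\delta)$ solution is an $(\varepsilon,\delta)$-DP mechanism with output $\hat W\in\mathbb R^{l\times d}$ that satisfies the following. Whenever $\|W^*\|_F\le1$ and $L(W^*)\le\sigma^2$, we have $L(\hat W)\le L(W^*)+\alpha$ with probability at least $1-\beta$.

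Privacy is required on every dataset, whatever its noise level. As in Neel's algorithms, the norm of the output is unrestricted.

Throughout, $\varepsilon\le 1$, $\sigma\le1$ and $m=\varepsilon n$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The notation $\tilde O$ hides powers of $\log(n/\delta\beta)$. The concentration inequalities we use are listed in Appendix A.2.

### 2.1 Private Linear Regression

Sufficient statistics perturbation adds noise to the covariance term $\sum x_ix_i^\top$ and to the association term $\sum y_ix_i^\top$; see Wang (2018). Neel's ReuseCov releases the covariance once for all outcomes, and has error $\tilde O(\sqrt{ld}/m)$ in our normalization.

For one outcome, Arora et al. (2022) showed that the optimal dimension-free cost of privacy is $m^{-2/3}$. Their output perturbation method, applied to $l$ outcomes, gives the baseline
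$$\alpha=\tilde O\big((l/m^2)^{1/3}\big). \tag{1}$$
A short proof is in Appendix A.3. This is the best dimension-free guarantee we know of, even for $\sigma=0$. It is trivial once $l\ge m^2$. Appendix A.1 discusses other related work.

## 3 Results

Define
$$\alpha_{\rm cov}=m^{-2/3}+\Big(\frac{\sigma^2}{m}\Big)^{2/5},\qquad
\alpha_{\rm assoc}=\Big(\frac{\sigma^2l}{m^2}\Big)^{1/3}+\sigma\Big(\frac l{m^2}\Big)^{1/4},\qquad
\alpha_{\rm mix}=\Big(\frac l{m^3}\Big)^{2/7},$$
and
$$\alpha^*=\min\Big\{1,\ (l/m^2)^{1/3},\ \alpha_{\rm cov}+\alpha_{\rm assoc}+\alpha_{\rm mix}\Big\}.$$

**Theorem 1.** Consider PRIMO at noise level $\sigma\in[0,1]$.

(a) For every $d$ and all $\delta,\beta\in(0,1/2)$, there is a polynomial-time $(\tilde O(\alpha^*),\beta,\varepsilon,\delta)$ solution.

(b) For every $\gamma>0$ there is $m_0$ with the following property. If $d\ge m\ge m_0$ and $\delta\le n^{-2}$, every $(\alpha,1/10,\varepsilon,\delta)$ solution has $\alpha\ge m^{-\gamma}\alpha^*$.

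| Number of regressions | Baseline (1) | Minimax risk | cost$(l)$ |
|---|---|---|---|
| $l\le m^{2/3}$ | $(l/m^2)^{1/3}$ | $m^{-2/3}$ | $1$ |
| $m^{2/3}\le l\le m^2$ | $(l/m^2)^{1/3}$ | $(l/m^3)^{2/7}$ | $(l/m^{2/3})^{2/7}$ |
| $m^2\le l\le m^3$ | trivial | $(l/m^3)^{2/7}$ | $(l/m^{2/3})^{2/7}$ |
| $l\ge m^3$ | trivial | $1$ | $m^{2/3}$ |

*Table 1: Theorem 1 for $\sigma^2\le1/m$. Here cost$(l)$ is the minimax risk divided by that of one regression.*

The first row gives what Neel calls "PRIMO for Free" for polynomially many outcomes, with all data private and labels of full size. Solving for the sample size, excess risk $\alpha$ needs
$$\varepsilon n\approx\alpha^{-3/2}\min\Big\{\sqrt l,\ \ 1+\frac{\sigma^2}\alpha+(\alpha l)^{1/3}+\Big(\sigma+\frac{\sigma^2}{\sqrt\alpha}\Big)\sqrt l\Big\}.$$

Section 4 gives an algorithm attaining the third entry of $\alpha^*$. Together with (1) and the zero predictor, this proves part (a). Section 5 proves part (b).

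## 4 Full DP: The ReuseFit Algorithm

Sketch the features to $z_i\in\mathbb R^k$, which costs $1/k$ in error. A record contributes $yz^\top$ to the association term. If $W$ fits the data and $y=Wx+r$, this contribution is $W(xz^\top)+rz^\top$. Noise of the form $WE$, with $E$ Gaussian, hides the first part, and its size does not depend on $l$. Only the residual $r$ needs independent noise in all $l$ outcomes.

Two difficulties remain. First, the $k$ columns of $WE$ reveal something about $W$. To control this we compute $W$ with a ridge penalty of about $\sqrt k$. Even on noiseless data this leaves residuals, which cost $(l\sqrt k)^{1/3}/m$. Balancing that cost against $1/k$ gives the exponent $2/7$.

Second, residuals vary in size. We split the records into rounds by randomized deletion, so that rounds with large residuals contain few records.

For a set $T$ of records, let $W_T$ minimize $\sum_{i\in T}\|y_i-Wx_i\|^2+\lambda\|W\|_F^2$. For a large constant $C_0$, set
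$$q=\lceil C_0\log(n/\delta\beta)\rceil,\qquad S=\sigma^2m,\qquad \mathcal E=m(\alpha_{\rm cov}+\alpha_{\rm assoc}+\alpha_{\rm mix}),$$
$$k=\lceil qm/\mathcal E\rceil,\quad \lambda=q^6\sqrt k+S,\quad \Lambda=\frac{q^3\mathcal E^2}{S+\mathcal E},\quad \mu=q^4\mathcal E,\quad J=\lfloor\log_2m\rfloor+1 .$$
If $\mathcal E>m$ or $m<q$, we output zero. Otherwise we run Algorithm 1.

**Algorithm 1 (ReuseFit).**

1. Put each record in $I_0$ independently with probability $p=\varepsilon/4$.
2. Draw $\Phi\in\mathbb R^{k\times d}$ with $N(0,1/k)$ entries. Let $z_i$ be $\Phi x_i$, clipped to norm $2$.
3. For $j=0,\dots,J-1$:
   - Set $s_j^2=16\lambda2^j/m$ and $T=I_j$.
   - Draw from $T\cup\{\text{stop}\}$, giving record $i$ weight $\|y_i-W_Tx_i\|^q$ and stop weight $s_j^q$. If a record is drawn, delete it from $T$ and repeat this step.
   - Set $I_{j+1}=I_j\setminus T$ and
   $$\tilde A_j=\sum_{i\in T}z_iz_i^\top+E_1,\qquad \tilde C_j=\sum_{i\in T}y_iz_i^\top+W_TE_2+s_jE_3 .$$
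   The matrices $E_1,E_2,E_3$ are fresh, with independent $N(0,q^4)$ entries, except that $E_1$ is symmetric.
   - Let $\Pi_j$ project onto the eigenvectors of $\tilde A_j$ with eigenvalue at least $\Lambda$.
4. Return $B\Phi$, where $B=\big(\sum_j\tilde C_j\Pi_j\big)\big(\sum_j\tilde A_j+\mu I\big)^{-1}$.

**Theorem 2.** ReuseFit is an $(\alpha,\beta,\varepsilon,\delta)$ solution with $\alpha=\tilde O(\alpha_{\rm cov}+\alpha_{\rm assoc}+\alpha_{\rm mix})$.

Call an event *negligible* if its probability is $n^{O(1)}e^{-\Omega(q)}$. For large $C_0$, the negligible events below have total probability at most $\min(\delta,\beta)$.

*Proof of privacy.* Call the differing record $0$. Let $P$ and $P'$ be the output laws given $0\notin I_0$ and $0\in I_0$. We show that
$$P'(O)\le eP(O)+\delta. \tag{2}$$
This suffices. The probability of $O$ is then at most $(1+2p)P(O)+\delta$ on one dataset and at least $(1-p)P(O)$ on the other, and $(1+2p)/(1-p)\le e^\varepsilon$.

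Fix $\Phi$ and the rest of $I_0$. We compare the runs on a transcript with four pieces per round: the sequence of deletions of records other than $0$, and three Gaussian matrices. We show that each piece has conditional likelihood ratio at most $e^{1/q}$, outside a $P'$-negligible event. Since $4J\le q$, this gives (2).

**Deletions.** Here $T$ denotes the active records other than $0$. While $0$ is active, let $r_i$ and $r_i'$ be the residuals under $W_T$ and $W_{T\cup\{0\}}$. The normal equations give
$$W_{T\cup\{0\}}=W_T+r_0'v^\top,\qquad v=\Big(\lambda I+\sum_{i\in T}x_ix_i^\top\Big)^{-1}x_0 . \tag{3}$$
Hence $\|r_i'-r_i\|= h_i\|r_0'\|$, where $h_i=|\langle v,x_i\rangle|\le1/\lambda$. By Sherman–Morrison, deleting $i$ increases $\langle v,x_0\rangle$ by at least $h_i^2$. Since $0\le\langle v,x_0\rangle\le1/\lambda$, every deletion sequence in a round satisfies
$$\sum_{i\text{ deleted}}h_i^2\le1/\lambda. \tag{4}$$

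Under $P'$, implement a draw in two stages. First delete $0$ if a fresh uniform variable falls below its probability of being drawn. In that case the round continues exactly as under $P$. Otherwise draw from $T\cup\{\text{stop}\}$ using the primed residuals. Condition on all the uniform variables, which outside a negligible event are at most $1-e^{-q/10}$. Whether $0$ is active is now a function of the transcript.

Consider a draw that $0$ survives. Give stop the size $s_j$ and record $i\in T$ the size $\|r_i\|$. Let $M$ be the largest size, and $M'$ its primed analogue. Survival implies $\|r_0'\|^q\le e^{q/10}nM'^q$, so $\|r_0'\|\le2M'$. Therefore $|M-M'|\le2M'/\lambda$ and $\|r_0'\|\le3M$.

Call an option *minor* if its size is below $M/2$. In either run, minor options have total probability at most $n(0.6)^q$. We discard the negligible event that one is chosen at a draw that $0$ survives.

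For a non-minor option $i$, let $g(i)$ be the logarithm of its primed weight divided by its unprimed weight. Then $|g(i)|\le7qh_i$ and $g(\text{stop})=0$. Set $g=0$ on minor options, and whenever $0$ is inactive.

By Jensen's inequality, the primed normalizing constant divided by the unprimed one is at least $e^{\mathbb Eg}-n(0.6)^q$. Here $\mathbb E$ refers to the current draw under $P$. So on retained paths, the likelihood ratio $\mathcal R$ of the round's deletions satisfies
$$\log\mathcal R\le\sum(g-\mathbb Eg)+q^{-2},$$
with the sum taken over draws.

Put $\theta=q^2$. Since $e^{w-w^2}\le1+w$ for $w\ge-1/2$, each draw satisfies $\mathbb Ee^{\theta g-\theta^2g^2}\le e^{\theta\mathbb Eg}$. Thus $\exp\big(\theta\sum(g-\mathbb Eg)-\theta^2\sum g^2\big)$ is a supermartingale under $P$. By (4), $\theta^2\sum g^2\le49q^6/\lambda\le49$. Consequently
$$P'(\text{retained},\ \mathcal R>e^{1/q})\le e^{-(\theta-1)/q}\,\mathbb E_P[\mathcal R^\theta;\text{ retained}]\le e^{51-q}.$$

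**Gaussian releases.** If $0$ is inactive when the round stops, the releases have the same law in both runs. Otherwise stop was not minor, so $\|r_0'\|\le6s_j$. By (3), the association release under $P'$ equals
$$\sum_{i\in T}y_iz_i^\top+W_T(E_2+x_0z_0^\top)+s_j\Big(E_3+\frac{r_0'}{s_j}\big[(1+\langle v,x_0\rangle)z_0+E_2^\top v\big]^\top\Big).$$
So record $0$ only shifts the three noise matrices. The shifts of $E_1$ and $E_2$ have Frobenius norm at most $4$ and $2$. Outside a negligible event, $\|E_2^\top v\|\le2q^2\sqrt k/\lambda\le1$. The shift of $E_3$ is fixed given $E_2$, and then has norm at most $30$.

Put the shifted matrices in the transcript, in this order. A bounded shift against Gaussian noise of standard deviation $q^2$ has likelihood ratio at most $e^{1/q}$ outside a negligible event. The output is the same function of the transcript in both runs, which proves (2). ∎

*Proof of accuracy.* We work outside negligible events. In particular, no $z_i$ is clipped. The definition of $\mathcal E$ gives
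$$\mathcal E^3\ge m,\quad \mathcal E^5\ge S^2m,\quad \mathcal E^3\ge lS,\quad \mathcal E^4\ge lS^2,\quad \mathcal E^7\ge l^2m. \tag{5}$$
The first two inequalities imply $\Lambda\ge16q^2\sqrt k$, so $\|E_1\|\le\Lambda/4$ in every round. Also $J\Lambda\le\mu$.

**The rounds exhaust the sample.** By Bernstein's inequality, $|I_0|\le m$, and $W^*$ has total loss at most $\lambda$ on $I_0$. So the minimum ridge objective on any $T\subseteq I_0$ is at most $2\lambda$, and $\|W_T\|_F^2\le2$.

Every deleted record has residual at least $s_j/2$, since a smaller one has at most $2^{-q}$ times the weight of stop. Its deletion lowers the minimum objective by at least $s_j^2/4$. Hence $|I_{j+1}|\le8\lambda/s_j^2=m2^{-j-1}$, and $I_J$ is empty.

**The sketch contains a good predictor.** Let $B^\circ$ minimize
$$f(B)=p\sum_{i=1}^n\|y_i-Bz_i\|^2+\mu\|B\|_F^2 .$$
Let $W^\circ$ minimize $pnL(W)+6\mu\|W\|_F^2$, and put $\Xi=W^\circ(I-\Phi^\top\Phi)$. The normal equations for $W^\circ$ give
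$$f(W^\circ\Phi^\top)=pnL(W^\circ)+12\mu\langle W^\circ,\Xi\rangle+p\sum_i\|\Xi x_i\|^2+\mu\|W^\circ\Phi^\top\|_F^2 .$$
By (F4), the last three terms are at most $3\mu$, $\mu$ and $2\mu$ times $\|W^\circ\|_F^2$. Therefore
$$f(B^\circ)\le pnL(W^*)+6\mu\le f_0:=S+6\mu. \tag{6}$$

**The noise.** Put
$$H^\circ=p\sum_{i=1}^nz_iz_i^\top+\mu I,\qquad H=\sum_j\tilde A_j+\mu I,\qquad \Delta=(B-B^\circ)H .$$
After conjugation by $(H^\circ)^{-1/2}$, the sampling error in $H$ has norm at most $1/4$ by matrix Bernstein. So does the Gaussian error. Thus $H\succeq H^\circ/2$, and
$$f(B)-f(B^\circ)=\|(B-B^\circ)(H^\circ)^{1/2}\|_F^2\le4\|\Delta\|_F^2/\mu. \tag{7}$$

Let $A_j,C_j$ be the noiseless sums of round $j$, and let $e_i=y_i-B^\circ z_i$. The normal equations for $B^\circ$ give
$$\Delta=\sum_j(\tilde C_j\Pi_j-C_j)-B^\circ\sum_j(\tilde A_j-A_j)+\sum_{i=1}^n(\mathbf 1[i\in I_0]-p)e_iz_i^\top .$$

By (6), $p\sum\|e_i\|^2\le f_0$ and $\|B^\circ\|_F^2\le f_0/\mu$, so $\max\|e_i\|^2=O(f_0)$. Bernstein's inequality then bounds both $\sum_{I_0}\|e_i\|^2$ and the squared norm of the last term by $\tilde O(f_0)$. The middle term has squared norm $\tilde O(\Lambda^2f_0/\mu)=\tilde O(\Lambda f_0)$. For the first term,
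$$\tilde C_j\Pi_j-C_j=(W_TE_2+s_jE_3)\Pi_j-\Big(B^\circ A_j+\sum_{i\in T}e_iz_i^\top\Big)(I-\Pi_j).$$
We have $\|A_j(I-\Pi_j)\|\le2\Lambda$ and $\operatorname{rank}\Pi_j\le\operatorname{tr}A_j/(3\Lambda/4)\le6m2^{-j}/\Lambda$. Since $\Pi_j$ is independent of $E_3$, the displayed matrix has squared norm $\tilde O(k+l\lambda/\Lambda+\Lambda f_0)$.

Now $k\le\Lambda f_0=\tilde O(\mathcal E^2)$, and by (5),
$$l\lambda/\Lambda=\tilde O\big(l(S+\sqrt{m/\mathcal E})(S+\mathcal E)/\mathcal E^2\big)=\tilde O(\mathcal E^2).$$
So $\|\Delta\|_F^2=\tilde O(\mathcal E^2)$. By (6) and (7), $pn\,(L(B\Phi)-L(W^*))=\tilde O(\mathcal E)$. ∎

### 4.1 Computational Efficiency

No $d\times d$ matrix is needed. If $X_T,Y_T$ have the active records as columns, the residuals are the columns of $\lambda Y_T(X_T^\top X_T+\lambda I)^{-1}$. A deletion updates this matrix and the inverse in $O(m^2+ml)$ operations. The product $W_TE_2$ is computed through $X_T^\top E_2$. After sampling, ReuseFit therefore returns the pair $(B,\Phi)$ in $\tilde O(m^2(m+d+l))$ arithmetic operations, outside a negligible event.

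## 5 Matching Lower Bounds

Fix a solution as in Theorem 1(b). Notation is now reset to
$$N=\lfloor m/200\rfloor,\qquad a=\log N,\qquad S=\sigma^2N,\qquad \mathcal E=2m\alpha .$$
Limits are taken as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$.

Given at most $2N$ records, clip them to the unit balls, repeat each $\lfloor1/\varepsilon\rfloor$ times, pad with zero records, and run the solution. Call this mechanism $\mathcal B$. By group privacy it is $(1,N^{-2})$-DP. Suppose no clipping occurs, and some $W^*$ with $\|W^*\|_F\le1$ has *total* loss at most $S$. Then, with probability at least $0.9$, the total loss of $\mathcal B$ exceeds that of $W^*$ by at most $\mathcal E$.

**Lemma 1 (Tracing).** Let $z_1,\dots,z_{N'}\in\mathbb R^D$, with $N'\le N$, be centered and jointly Gaussian. Assume $\mathbb Ez_iz_j^\top=\mathcal K_{ij}I/D$ with $\mathcal K\succeq I$. Let $f_1,\dots,f_{N'}\in\mathbb R^D$ be the output of a mechanism that is $(1,N^{-2})$-DP in the $z_i$. Then w.h.p.
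$$\Big|\sum_j\langle f_j,z_j\rangle\Big|\le\frac a{\sqrt D}\sum_i\Big\|\sum_j\mathcal K_{ij}f_j\Big\|.$$

*Proof.* Put $\eta_i=\sum_j(\mathcal K^{-1})_{ij}z_j$ and $\tilde f_i=\sum_j\mathcal K_{ij}f_j$. The sum on the left equals $\sum_i\langle\tilde f_i,\eta_i\rangle$. The vector $\eta_i$ has covariance at most $I/D$. It is uncorrelated with $(z_j)_{j\ne i}$, and hence independent of them.

If the mechanism is run with $z_i$ replaced by zero, then $|\langle\tilde f_i,\eta_i\rangle|>a\|\tilde f_i\|/\sqrt D$ has probability at most $2e^{-a^2/2}$. By privacy, its probability in the real run is at most $2e^{1-a^2/2}+N^{-2}$. Take a union bound over $i$. ∎

The next construction forces $\mathcal B$ to pay for the norm of its output. Take $N'\le N$ records $(x_i,y_i)$, with features of any dimension, and a constant $\kappa\ge1$. Draw a matrix $U$ and vectors $g_i$ with $N(0,1/d)$ entries, and put $z_i=Ux_i+g_i\in\mathbb R^d$. Add $N$ background records with $z_i=g_i$ and $y_i=0$. Run $\mathcal B$ on the records $(z_i/4\kappa,\ y_i/8\kappa^2)$, and let $\hat W$ be $2\kappa$ times its output.

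This is $(1,N^{-2})$-DP in the original records. Let $X,Y,Z$ have the $N'$ non-background vectors as columns. For fixed $X$ and $Y$, Lemma 1 applies with $\mathcal K=I+X^\top X$.

**Lemma 2 (Embedding).** Suppose $\|x_i\|,\|y_i\|\le\kappa$. Let $Y^*$ have columns $Wx_i+r_i$, where $\|W\|_F^2+\sum\|r_i\|^2\le\kappa^2$ and $\|Y^*-Y\|_F^2\le S$. Then, for an absolute constant $c>0$, with probability at least $0.8$,
$$\|\hat WZ-Y\|_F^2+\frac{cN}d\|\hat W\|_F^2\le\|Y^*-Y\|_F^2+64\kappa^4\mathcal E .$$

*Proof.* Each $z_i$ is the image of $(x_i,e_i)$ under one Gaussian matrix, where $e_i$ is a standard basis vector and background records have $x_i=0$. These vectors span at most $2N\le d/100$ dimensions. W.h.p. the Gaussian matrix has singular values in $[1/2,2]$ on their span.

Hence $\|z_i\|\le4\kappa$, and some matrix of Frobenius norm at most $2\kappa$ maps $Z$ to $Y^*$ and the background to zero. The guarantee of $\mathcal B$ applies. It gives the claim with the background loss $\sum\|\hat Wg_i\|^2$ in place of the second term.

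For a background record, compare with the run in which it is replaced by zero. By (F2) and privacy, $\Pr[\|\hat Wg_i\|^2<2c\|\hat W\|_F^2/d]\le0.02$ for small $c$. By Markov's inequality, this happens for more than half of the background with probability at most $0.04$. ∎

### 5.1 The Covariance and Association Terms

The *gain* of predictions $\hat Y$ is $\|Y\|_F^2-\|\hat Y-Y\|_F^2=2\langle\hat Y,Y\rangle-\|\hat Y\|_F^2$.

**Theorem 3.** For large $N$,
$$\mathcal E\ge a^{-3}\min\Big\{N,\ (Nl)^{1/3},\ N^{1/3}+(NS^2)^{1/5}+(lS)^{1/3}+l^{1/4}\sqrt S\Big\}.$$

*Proof.* **Covariance.** Set
$$k=\max\{1,\lfloor\min(l,(S^3/N)^{2/5})\rfloor\},\qquad u=\lfloor(N/\sqrt k)^{1/3}/a\rfloor .$$
For each $h\le k$, take $u$ records $(e_h,e_h)$. Apply Lemma 2 with $\kappa=1$ and $Y^*=Y/\sqrt k$. The total residual is zero if $k=1$, and at most $ku\le S$ otherwise. The gain of $Y^*$ is at least $u\sqrt k$.

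Lemma 1, with $f_j=\hat W^\top y_j$, gives
$$\langle\hat WZ,Y\rangle\le\frac{a\,u(u+1)}{\sqrt d}\sum_{h\le k}\|\hat W^\top e_h\|\le2au^2\sqrt{k/d}\,\|\hat W\|_F .$$
Therefore
$$u\sqrt k-64\mathcal E\le4au^2\sqrt{k/d}\,\|\hat W\|_F-\frac{cN}d\|\hat W\|_F^2\le\frac{4a^2u^4k}{cN}=o(u\sqrt k).$$
It follows that
$$\mathcal E=\Omega\big((Nk)^{1/3}/a\big)=\Omega\Big(\big[N^{1/3}+\min\{(Nl)^{1/3},(NS^2)^{1/5}\}\big]/a\Big). \tag{8}$$

**Association.** Let $u,b$ be positive integers and let $\tau\in(0,1]$, with $ub^3\le N$ and $u\le\tau\sqrt l/a^2$. Assume either that $ub^2\le S$, or that $b=1$ and $u\tau^2\le S$. We show $\mathcal E=\Omega(ub)$.

For each $h\le b^2$, take $ub$ records with feature $e_h$. Give $u$ of them labels $\theta_h+\tau g_i$, and give the rest label zero. All $\theta_h,g_i$ are independent $N(0,I_l/l)$. Since $l\ge a^4$, w.h.p. they all have norm $1+o(1)$.

The predictor $e_h\mapsto\theta_h/b$ has Frobenius norm $1+o(1)$ and gain $(1+o(1))ub$ w.h.p. Its loss is at most $9ub^2$, and at most $2u\tau^2$ when $b=1$. So the guarantee of $\mathcal B$ applies after the labels are divided by $3$.

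Let $\hat W$ be the rescaled output, restricted to these $b^2$ features. Apply Lemma 1 to the nonzero labels divided by $\tau$. Here $\mathcal K$ has diagonal blocks $I+\mathbf 1\mathbf 1^\top/\tau^2$, so
$$\langle\hat Y,Y\rangle\le\frac{2au^2}{\tau\sqrt l}\sum_h\|\hat We_h\|\le\frac{2ub}a\|\hat W\|_F .$$
Since $\|\hat Y\|_F^2=ub\|\hat W\|_F^2$, the gain of $\hat W$ is at most $4ub/a^2$. This proves $\mathcal E=\Omega(ub)$.

It remains to choose the parameters.

- If $S\le\sqrt l$, take $b=1$, $u=\lfloor\min\{N,(lS)^{1/3}/a^2\}\rfloor$ and $\tau^2=\min(1,S/u)$. In this range $(lS)^{1/3}\ge l^{1/4}\sqrt S$.
- If $S>\sqrt l$, take $\tau=1$, $u=\lfloor\sqrt l/a^2\rfloor$ and $b=\lfloor\min\{(S/\sqrt l)^{1/2},(N/\sqrt l)^{1/3}\}\rfloor$. This gives $\mathcal E=\Omega(\min\{l^{1/4}\sqrt S,(Nl)^{1/3}\}/a^2)$. In this range $l^{1/4}\sqrt S\ge(lS)^{1/3}$.

If either choice gives $u=0$, then (8) already suffices. ∎

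### 5.2 The Mixed Term for Large $l$

**Theorem 4.** For every fixed $\gamma>0$ and all large $N$, even when $\sigma=0$,
$$\mathcal E\ge N^{-5\gamma}\min\{N,(l^2N)^{1/7}\}.$$

Theorems 3 and 4 together give Theorem 1(b).

The hard instance has a main signal at level $0$, followed by weaker signals of growing dimension. To hide a record's level-$1$ component, a mechanism must add noise aligned with the level-$1$ coefficients. That noise is itself an estimate of those coefficients, so it needs protection from the next level, and so on. At the last level only isotropic noise is available.

**Parameters.** By ignoring outcomes, assume $l\le N^3$. Put
$$R=N^\gamma,\qquad u_*=(l^2N)^{1/7},\qquad k=\lceil NR^2/u_*\rceil,\qquad u=N/k .$$
It suffices to prove $\mathcal E\ge u/R^2$. If $u\le N^{1/3}$, this follows from (8). So assume $u>N^{1/3}$. Since $u_*=(\sqrt l)^{4/7}(N^{1/3})^{3/7}$, we then have $u_*\le\sqrt l$.

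Let $T=1+\lceil2/\gamma\rceil$, and define
$$K_0=k,\qquad K_1=\lceil NR/\sqrt k\rceil,\qquad K_{t+1}=\min\{N,\lfloor RK_t\rfloor\}\quad(1\le t<T).$$
Then $K_T=N$, and substitution gives
$$R^2\le k\le \frac l{R^4},\qquad K_1\ge Rk,\qquad \frac{K_1}{\sqrt{kl}}\le\frac2R,\qquad \frac{N^2K_1}{lk^3}\le\frac2{R^6}. \tag{9}$$
From here on, implied constants may depend on $T$.

**The instance.** A feature vector has blocks $x^t\in\mathbb R^{K_t}$ for $0\le t\le T$. Write $x^{<t}$ for the concatenation of the earlier blocks. Draw matrices $A_1,\dots,A_T$, where $A_t$ has $N(0,1/K_t)$ entries. Draw $V_0,\dots,V_T$, where $V_t\in\mathbb R^{l\times K_t}$ has $N(0,K_t/l)$ entries. Given these, generate $N$ independent records by
$$x^0=\xi^0,\qquad x^t=A_tx^{<t}+\xi^t,\qquad y=\sum_{t=0}^T\frac{V_tx^t}{K_t}+r,$$
with independent $\xi^t\sim N(0,I/K_t)$ and $r\sim N(0,I/(Nl))$. The embedding of Lemma 2 absorbs the vectors $r_i$, so the dataset given to $\mathcal B$ will be exactly linear.

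The following lemma is the core of the argument. Its proof is in Appendix A.4.

**Lemma 3.** Let $F\in\mathbb R^{k\times l}$, with $\|F\|\le1$, be the output of a $(2,2N^{-2})$-DP mechanism on these records. Then $\mathbb E\operatorname{tr}(FV_0)=o(k^{3/2})$.

*Proof of Theorem 4.* Suppose $\mathcal E<u/R^2$. We construct an $F$ that contradicts Lemma 3.

Put $W_t=V_t/K_t$, and let $X_0$ have columns $x_i^0$. By (F1) and (9), the following hold w.h.p.:

- Every $\|A_t\|$ is $O(1)$. Hence $\|x_i\|=O(1)$ and $\|y_i\|=O(k^{-1/2})$ for all $i$, and $\|X\|^2=O(u)$.
- $\sum_t\|W_t\|_F^2+\sum_i\|r_i\|^2=O(1)$.
- The singular values of $\sqrt k\,W_0$ and of $X_0/\sqrt u$ are $1+o(1)$.
- $\|Y-W_0X_0\|_F^2=o(u)$, since its expectation is $O(N/K_1)=O(u/R)$. In particular $\|Y\|_F^2=O(u)$.

Apply Lemma 2 with $Y^*=Y$. Let $\Pi$ project onto the top $\rho=\lceil u^2/R\rceil$ left singular vectors of $\hat W$. With probability at least $0.8-o(1)$,
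$$\|\hat WZ-Y\|_F^2=O(\mathcal E),\qquad \|(I-\Pi)\hat W\|^2\le\frac{\|\hat W\|_F^2}\rho=O\Big(\frac{d\,\mathcal E}{N\rho}\Big).$$
Lemma 1, with $f_j=\hat W^\top(I-\Pi)y_j$, then gives
$$\begin{aligned}
\|(I-\Pi)Y\|_F^2&\le\|\hat WZ-Y\|_F\|Y\|_F+\langle(I-\Pi)\hat WZ,Y\rangle\\
&\le O(\sqrt{\mathcal Eu})+a\sqrt{N/d}\,\|(I-\Pi)\hat W\|\,\|\mathcal K\|\,\|Y\|_F\\
&=O\big(\sqrt{\mathcal Eu}\,(1+au/\sqrt\rho)\big)=o(u).
\end{aligned}$$

Separately, release $YX_0^\top+E$ by the $(1,N^{-2})$-DP Gaussian mechanism. Clip each summand to norm $O(k^{-1/2})$, which w.h.p. changes nothing. The entries of $E$ have variance $O(a/k)$, so $\mathbb E\|\Pi E\|_F^2=O(a\rho)=o(u^2)$. Hence $\hat W_0=\Pi(YX_0^\top+E)/u$ satisfies $\|\hat W_0-W_0\|_F=o(1)$ with probability at least $0.8-o(1)$.

Let $F^\top$ be the Frobenius projection of $\sqrt k\,\hat W_0$ onto the unit ball of the operator norm. By composition, $F$ is $(2,2N^{-2})$-DP. On the event above, $\operatorname{tr}(FV_0)=(1+o(1))k^{3/2}$. Always $|\operatorname{tr}(FV_0)|\le k^{3/2}\|W_0\|_F$, and $\|W_0\|_F\to1$ in $L^2$. So $\mathbb E\operatorname{tr}(FV_0)\ge(0.6-o(1))k^{3/2}$, contradicting Lemma 3. ∎

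### 5.3 Limitations

The lower bound for $\alpha_{\rm mix}$ loses a factor $m^{o(1)}$, whereas the other terms are tight up to logarithms. The lower bounds assume $d\ge\varepsilon n$ and concern linear predictors. We do not determine the rate in lower dimension, or for a label bound different from the product of the feature and parameter bounds. ReuseFit takes $\sigma$ as an input, although a wrong value cannot harm privacy. Its logarithmic factors are not optimized, and we have not evaluated it experimentally.

## A Appendix

### A.1 Additional Related Work

**Many outputs.** Bun, Nissim and Stemmer (2016) study $l$ classification tasks on shared examples. They prove lower bounds of $\tilde\Omega(l^{1/3})$ for realizable thresholds and $\tilde\Omega(\sqrt l)$ in the agnostic case. Singhal and Steinke (2021) avoid dependence on the ambient dimension when the data lie in or very near a low-dimensional subspace. Our features may have rank $n$ and no eigengap. Gaucher et al. (2026) show that unknown covariance forces dimension dependence in private mean estimation. Their result, like Theorem 4, limits how well noise can be adapted to unknown structure.

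**Algorithmic ideas.** The covariance–association decomposition follows Wang (2018) and Neel (2025), and the sketch follows Arora et al. (2022). Gaussian noise shaped by the private data appears in Blocki et al. (2012) and Brown et al. (2021). Brown et al. (2024) filter large residuals for private regression. Our deletion analysis is related to that of the repeated exponential mechanism (Gupta et al., 2010) and to joint differential privacy (Kearns et al., 2014). Ghazi et al. (2024) observed that subsampling turns a one-sided guarantee such as (2) into a two-sided one.

**Lower bounds.** Lemma 1 is a Gaussian form of fingerprinting (Bun, Ullman and Vadhan, 2014). Lemma 3 builds on the tracing argument of Cai, Wang and Zhang (2021). Its new ingredients are the chain of levels and test statistics that are nonlinear in the output.

### A.2 Lemmas

We use composition, group privacy, and the Gaussian and Laplace mechanisms as in Dwork and Roth (2014). The following facts are standard (Vershynin, 2018; Pinelis, 1994).

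**(F1)** If $p\ge p'$, a standard Gaussian $p\times p'$ matrix has all singular values in $\sqrt p\pm(\sqrt{p'}+t)$, except with probability $2e^{-t^2/2}$. A symmetric standard Gaussian $k\times k$ matrix has norm at most $4\sqrt k$, except with probability $2e^{-\Omega(k)}$.

**(F2)** Let $\zeta$ be a centered Gaussian vector with $\mathbb E\|\zeta\|^2=v$. Then $\Pr[\|\zeta\|^2>tv]\le2e^{-t/4}$ and $\Pr[\|\zeta\|^2<tv]\le\sqrt{et}$.

**(F3)** Consider independent centered vectors in a Hilbert space, each of norm at most $b$, with total variance $v$. Their sum has norm $O(\sqrt{vt}+bt)$, except with probability $2e^{-t}$. For symmetric $k\times k$ matrices the same holds in operator norm, with $v=\|\sum\mathbb EX_i^2\|$ and failure probability $2ke^{-t}$.

**(F4)** Let $\Phi$ have $k\ge q$ rows and $N(0,1/k)$ entries, and fix $W$ and $\|x\|\le1$. Except with probability $O(e^{-\Omega(q)})$,
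$$\tfrac34\|W\|_F^2\le\|W\Phi^\top\|_F^2\le2\|W\|_F^2,\qquad \|W(I-\Phi^\top\Phi)x\|^2=O(q/k)\|W\|_F^2 .$$
For the second bound, take $\|x\|=1$ and write $\Phi^\top\Phi x=\|\Phi x\|^2x+\|\Phi x\|\zeta/\sqrt k$, where $\zeta$ is standard Gaussian on $x^\perp$. Then use (F1) and (F2).

### A.3 Proof of the Baseline (1)

Let $\alpha_0=(l/m^2)^{1/3}\le1$. The minimizer $\bar W$ of $L(W)+\alpha_0\|W\|_F^2$ over $\|W\|_F\le1$ has excess risk at most $\alpha_0$. By strong convexity its sensitivity is $O(1/(\alpha_0n))$.

Release $q$ independent copies $\bar W+E$, where $q$ is as in Section 4. Gaussian entries of standard deviation $\tilde O(1/(\alpha_0m))$ make this $(\varepsilon/2,\delta)$-DP. Outside a negligible event, $\|Ex_i\|^2=\tilde O(\alpha_0)$ for all copies and records. By symmetry, some copy also has $\langle\nabla L(\bar W),E\rangle\le0$, and that copy has excess risk $\tilde O(\alpha_0)$.

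On this event every individual loss is $\tilde O(1)$. Truncate the losses at that level and select the best copy using Laplace noise, with budget $\varepsilon/2$. This adds $\tilde O(1/m)$ to the error. ∎

### A.4 Proof of Lemma 3

Write $V=(V_0,\dots,V_T)$. Let $\mathbf K$ be the diagonal matrix with entry $K_t$ on the coordinates of level $t$. Define $C_t$ by $C_t^\top x=x^t-A_tx^{<t}=\xi^t$, with $C_0^\top x=x^0$. The matrix $C_t$ depends only on $A_t$. Its rows beyond level $t$ vanish, and we omit them when convenient. Put
$$P_t=FVC_t,\qquad b_t=\frac{aK_t}{\sqrt l},\qquad \bar P_t=\frac{P_t}{b_t},\qquad H_t=\bar P_t\bar P_t^\top(I+\bar P_t\bar P_t^\top)^{-1}.$$
For $t\ge1$, $\operatorname{tr}H_t$ is a smoothed count of the directions in which $F$ is unusually aligned with level $t$. We first show that these counts are $o(k)$, and then that this rules out accuracy.

Let $\omega$ denote any bound that is polynomial in $1+\max_t\|A_t\|$. By (F1), its moments are $O(1)$.

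**Step 1: what privacy gives.** Condition on $(A,V)$. Let $\zeta_i\sim N(0,I_D/D)$ and $\zeta_i'\sim N(0,I_{D'}/D')$ be two distinct members of $\{\xi_i^0,\dots,\xi_i^T,\sqrt N r_i\}$. Let $M=M(F,A,V)$ satisfy $\|M\|_F\le M_0$ for every $F$.

If record $i$ is replaced by zero, then $F$ is independent of $(\zeta_i,\zeta_i')$, and $\mathbb E|\zeta_i^\top M\zeta_i'|\le M_0/\sqrt{DD'}$. In any run, $|\zeta_i^\top M\zeta_i'|\le M_0\|\zeta_i\|\|\zeta_i'\|$. Privacy and $DD'\le N^4$ therefore give, in the real run,
$$\mathbb E\Big|\sum_i\zeta_i^\top M\zeta_i'\Big|\le N\Big(\frac{e^2M_0}{\sqrt{DD'}}+\frac{2M_0}{N^2}\Big)=O\Big(\frac{NM_0}{\sqrt{DD'}}\Big). \tag{10}$$

**Step 2: passing from one level to the next.** Let $\pi$ be the joint density of $(A,V)$ and the records. With the records held fixed,
$$\nabla_{A_t}\log\pi=K_t\Big(\sum_i\xi_i^t(x_i^{<t})^\top-A_t\Big),\qquad
\nabla_V\log\pi=l\Big(N\sum_ir_ix_i^\top-V\Big)\mathbf K^{-1}.$$
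Given the records, $F$ is independent of $(A,V)$. So Gaussian integration by parts, with $F$ also held fixed, gives
$$\mathbb E[\operatorname{div}\Psi+\langle\Psi,\nabla\log\pi\rangle]=0 \tag{11}$$
for every smooth field $\Psi$ in the variable $A_t$ or $V$ that has polynomial growth together with its derivatives.

Fix $t\ge1$. Let $\Omega=(I+\sum_{t'}\bar P_{t'}\bar P_{t'}^\top)^{-1}$, with the sum over any set of positive levels that contains $t$. Then $\|\Omega\|\le1$, and $\|\Omega^{1/2}\bar P_{t'}\|\le1$ for each level in the sum. Let $G\in\mathbb R^{k\times K_{t-1}}$ depend only on $F,V,A_1,\dots,A_{t-1}$, with $\|G\|\le\omega$. Put
$$G^+=-GC_{t-1}^\top A_t^\top,\qquad \Gamma=GP_{t-1}^\top .$$

Apply (11) in the variable $A_t$ to $\Psi=P_t^\top\Omega GC_{t-1}^\top$. First,
$$\langle\Psi,\nabla_{A_t}\log\pi\rangle/K_t=\sum_i(\xi_i^t)^\top P_t^\top\Omega G\,\xi_i^{t-1}+\langle\Omega P_t,G^+\rangle .$$

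The field depends on $A_t$ only through $P_t=FV_t-FV_{<t}A_t^\top$. Also $FV_{<t}C_{t-1}=P_{t-1}$. If $\bar p_j$ is column $j$ of $\bar P_t$, then
$$\partial\Omega/\partial(\bar P_t)_{hj}=-\Omega(e_h\bar p_j^\top+\bar p_je_h^\top)\Omega .$$
Hence
$$\begin{aligned}
-\operatorname{div}\Psi&=\sum_{h,j}\frac{\partial(P_t^\top\Omega\Gamma)_{jh}}{\partial(P_t)_{hj}}\\
&=K_t\operatorname{tr}(\Omega\Gamma)-\operatorname{tr}(\Omega\bar P_t\bar P_t^\top)\operatorname{tr}(\Omega\Gamma)-\operatorname{tr}(\Omega\bar P_t\bar P_t^\top\Omega\Gamma).
\end{aligned}$$
The last two terms have total magnitude at most $(k^2+k)\|\Omega^{1/2}\Gamma\Omega^{1/2}\|$. Moreover $\operatorname{tr}(\Omega\Gamma)=\langle\Omega P_{t-1},G\rangle$ and $\|P_t^\top\Omega G\|_F\le\omega\sqrt k\,b_t$. By (10),
$$\big|\mathbb E\langle\Omega P_{t-1},G\rangle-\mathbb E\langle\Omega P_t,G^+\rangle\big|
=O\Big(\frac{N\sqrt k\,b_t}{\sqrt{K_{t-1}K_t}}+\frac{k^2}{K_t}\mathbb E\|\Omega^{1/2}\Gamma\Omega^{1/2}\|\Big). \tag{12}$$

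**Step 3: few directions are aligned with any positive level.** Fix $1\le s\le T$, and take
$$\Omega=\Big(I+\sum_{t>s}\bar P_t\bar P_t^\top\Big)^{-1},\qquad G_s=(I+\bar P_s\bar P_s^\top)^{-1}\bar P_s,\qquad G_t=G_{t-1}^+\quad(t>s).$$
Then $\langle\Omega P_s,G_s\rangle=b_s\operatorname{tr}(\Omega H_s)$.

Apply (12) for $t=s+1,\dots,T$. In every case $\|\Omega^{1/2}\Gamma\Omega^{1/2}\|\le\omega b_{t-1}$. For $t=s+1$ this holds because $\Gamma=b_sH_s$. For larger $t$ it holds because level $t-1$ occurs in $\Omega$. Since $K_t\le RK_{t-1}$, each error is
$$O\big((aN\sqrt{kR}+ak^2)/\sqrt l\big)=O(kK_1/\sqrt l),$$
where we used $K_1\ge NR/\sqrt k$ and $K_1\ge Rk$. Thus
$$b_s\,\mathbb E\operatorname{tr}(\Omega H_s)=\mathbb E\langle\Omega P_T,G_T\rangle+O(kK_s/\sqrt l). \tag{13}$$

To bound the remaining term, apply (11) in the variable $V$ to $\Psi=F^\top\Omega G_TC_T^\top\mathbf K$. This gives
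$$\mathbb E\langle\Omega P_T,G_T\rangle=N\,\mathbb E\sum_ir_i^\top F^\top\Omega G_T\,\xi_i^T+\frac1l\,\mathbb E\operatorname{div}\Psi. \tag{14}$$
By (10) and $K_T=N$, the first term is $O(N\sqrt{k/l})=O(kK_s/\sqrt l)$.

For the divergence, write $G_T=G_sQ$, where $Q$ depends only on $A$ and $\|Q\|\le\omega$. The field depends on $V$ only through the pair $(\Omega,G_s)$, which lies in a space of dimension $k^2+kK_s$. Its Jacobian is therefore $\mathcal J_2\mathcal J_1$, where $\mathcal J_1$ is the derivative of that pair and
$$\mathcal J_2(\dot\Omega,\dot G)=F^\top(\dot\Omega G_s+\Omega\dot G)\,QC_T^\top\mathbf K .$$

We bound $\mathcal J_1\mathcal J_2$, which has the same trace. Since $C_t$ vanishes beyond level $t$, we have $\|\mathbf KC_t\|\le\omega K_t$. So for a pair of unit Frobenius norm, moving $V$ in the direction $\mathcal J_2(\dot\Omega,\dot G)$ changes each $\bar P_t$ at Frobenius speed at most $\omega K_t/b_t=\omega\sqrt l/a$.

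Differentiating the inverses shows that $\Omega$ and $G_s$ are $O(1)$-Lipschitz functions of the $\bar P_t$ in Frobenius norm. Hence $\|\mathcal J_1\mathcal J_2\|\le\omega\sqrt l/a$, and
$$|\operatorname{div}\Psi|\le(k^2+kK_s)\,\omega\sqrt l/a .$$
The second term of (14) is therefore also $O(kK_s/\sqrt l)$. Dividing (13) by $b_s$ gives $\mathbb E\operatorname{tr}(\Omega H_s)=O(k/a)$.

Finally, $H_s\preceq I$ and $\Omega\preceq(I+\bar P_t\bar P_t^\top)^{-1}$ for $t>s$. So
$$\operatorname{tr}H_s-\operatorname{tr}(\Omega H_s)\le\operatorname{tr}(I-\Omega)=\sum_{t>s}\operatorname{tr}(\Omega\bar P_t\bar P_t^\top)\le\sum_{t>s}\operatorname{tr}H_t .$$
Since $T$ is a constant, induction downward from $s=T$ yields
$$\mathbb E\operatorname{tr}H_1=O(k/a). \tag{15}$$

**Step 4: the main signal cannot be estimated.** We have $P_0=FV_0$ and $\mathbb E\|P_0\|^2=O(k)$. By (15), $\operatorname{tr}H_1\le k$ and Cauchy–Schwarz,
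$$|\mathbb E\operatorname{tr}(H_1P_0)|\le\big(\mathbb E\|P_0\|^2\cdot k\,\mathbb E\operatorname{tr}H_1\big)^{1/2}=O(k^{3/2}/\sqrt a).$$

Now apply (12) with $t=1$, $\Omega=I-H_1$ and $G=I$. Here $|\langle\Omega P_1,G^+\rangle|\le\omega kb_1$, so
$$|\mathbb E\operatorname{tr}((I-H_1)P_0)|=O\Big(\frac{akK_1}{\sqrt l}+aN\sqrt{\frac{K_1}l}+\frac{k^{5/2}}{K_1}\Big).$$
By (9), each of these terms is $o(k^{3/2})$. Adding the two bounds gives $\mathbb E\operatorname{tr}(FV_0)=o(k^{3/2})$. ∎
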